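\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Rdb}{\bm R^{\mathrm{db}}}

\title{\textbf{A Short Proof of the Condition Number Bounds for the Discrete Inverse Laplace Transform with and without Detailed Balance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a spectrum from imaginary-time quantum Monte Carlo data amounts to inverting a discretized two-sided Laplace transform. For equidistant grids with at least as many samples as unknowns, Hofmann, Chuna, Dornheim and Hecht bounded the condition number of this problem from below and above. They did so once without constraints and once under detailed balance, with separate proofs. We give one short, elementary proof of all four bounds, for the full range of parameters. Both lower bounds come from a single test function. The unconstrained upper bound comes from two-term differences of the data, which remove all exponentials but one and do not increase the norm. The detailed-balance upper bound then follows by restricting to a subspace. The argument improves three of the four bounds and reproduces the fourth exactly.
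\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum Monte Carlo simulations at inverse temperature $\beta$ give access to a spectral function $f$ through samples of
\begin{equation}
    F(s)=\int_{-\infty}^{\infty}e^{-st}f(t)\,dt,\qquad 0\le s\le\beta .
\end{equation}
Computing $f$ from these samples is the \emph{analytic continuation} (AC) problem \cite{JG}. Once $f$ is replaced by point masses on a grid in $[-\mu,\mu]$, it becomes a linear system, whose sensitivity to noise is measured by the condition number $\kappa=\smax/\smin$.

Hofmann, Chuna, Dornheim and Hecht \cite{HCDH} proved explicit two-sided bounds on $\kappa$ for equidistant grids. They considered the general problem and the problem constrained by \emph{detailed balance},
\begin{equation}
    \label{eq:db}
    f(-t)=e^{-\beta t}f(t).
\end{equation}
Their analysis treats the first as a Vandermonde system and the second as a Chebyshev--Vandermonde system, and estimates each separately.

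We show that one analysis suffices. The detailed-balance matrix is the general matrix, on grids with twice as many intervals, restricted to a subspace and with repeated rows removed. Restriction cannot decrease the smallest singular value. So only the general matrix needs a lower bound on $\smin$, and we obtain one in a few lines by differencing the data. Apart from elementary facts, the only result we use is Stirling's inequality.

Section~\ref{sec:tools} contains the two estimates on which everything rests. Sections~\ref{sec:general} and~\ref{sec:db} state the theorems for the general and the detailed-balanced problem, and Section~\ref{sec:conclusion} concludes. The short deductions of the theorems from the two estimates are in Appendices~\ref{app:general} and~\ref{app:db}.

\subsection{Mathematical statement of the problem}

Throughout, $\beta,\mu>0$ are arbitrary, $m\ge n\ge1$ are integers, and
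\begin{equation}
    \label{eq:q}
    q=\left\lfloor\frac{m+1}{n+1}\right\rfloor\ge1 .
\end{equation}
The integers $m$ and $n$ are called $n_s$ and $n_t$ in \cite{HCDH}. The two matrices of interest have rows $i=0,\dots,m$, columns $j=0,\dots,n$, and entries
\begin{align}
    R_{i,j}&=e^{-s_it_j},
    & s_i&=\frac{i\beta}{m},
    & t_j&=-\mu+\frac{2\mu j}{n},\label{eq:R}\\
    R^{\mathrm{db}}_{i,j}&=2e^{-\beta\tau_j/2}\cosh(\rho_i\tau_j),
    & \rho_i&=\frac{i\beta}{2m},
    & \tau_j&=\frac{j\mu}{n}.\label{eq:Rdb}
\end{align}
In \cite{HCDH} the factor $\cosh(\rho_i\tau_j)$ is written as $T_j(\cosh(\rho_i\mu/n))$, with the Chebyshev polynomial $T_j$. The two expressions agree because $T_j(\cosh x)=\cosh(jx)$. The bounds to be proved, Theorems~3.1 and~4.1 of \cite{HCDH}, are
\begin{align}
    \frac{1}{\sqrt2\,n^{1/4}}\left(\frac{n}{\beta\mu}\right)^{n}
    \le\kappa(\bm R)
    &\le\sqrt{\frac{(m+1)(n+1)}{q}}\;e^{3\beta\mu}\left(\frac{2em}{\beta\mu q}\right)^{n},\label{eq:old-general}\\
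    2\left(\frac{2n}{\beta\mu}\right)^{2n}
    \le\kappa(\Rdb)
    &\le\sqrt{\frac{(m+1)(n+1)}{q}}\;e^{\beta\mu}\left(\frac{4em}{\beta\mu q}\right)^{2n}.\label{eq:old-db}
\end{align}

\subsection{Related work}

The instability of the continuous inversion is discussed by Epstein and Schotland \cite{ES}. For the discrete bounds \eqref{eq:old-general} and \eqref{eq:old-db}, the only earlier proof we know is that of \cite{HCDH}. For each matrix, it splits the Gram matrix into contributions from $q$ square blocks and bounds the inverse of each block by Lagrange interpolation. This requires an inverse estimate in both the monomial and the Chebyshev basis, two separate estimates of products of node distances, and a summation identity for the second of these. Our proof uses no block decomposition and no Chebyshev expansion, and it estimates only one product.

Several of our ingredients are borrowed. Removing exponentials from a sum by a difference operator goes back to Prony \cite{Prony}. The resulting product $\prod_{l\ne j}(1+z_l)/|z_j-z_l|$ is the one in Gautschi's bound for inverse Vandermonde matrices \cite{Gautschi}, which also underlies \cite{HCDH}. We take the step length $q$ from \cite{HCDH}. The same device appears as \emph{decimation} in the work of Batenkov, Demanet, Goldman and Yomdin \cite{BDGY} on nodes on the unit circle. Our test function is the binomial test function of \cite{HCDH} with its zero placed at $s=\beta/2$.

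What we add is the application of the differences to the whole data vector, and the reduction of the detailed-balanced problem to the general one. For neighbouring questions, see Floater \cite{Floater} on determinants of exponential matrices and Shah and Urschel \cite{SU} on the exponential rate of Vandermonde condition numbers.

\section{The two-sided Laplace transform on equidistant grids}
\label{sec:tools}

This section bounds the smallest singular value of the general matrix from both sides. We write $M,N$ for the grid sizes, because the results will be applied to both $(m,n)$ and $(2m,2n)$.

\subsection{Defining the discrete transform}

\begin{definition}
    \label{def:grid}
    For integers $M\ge N\ge1$, let $s_i=i\beta/M$ for $0\le i\le M$, and let $t_j=-\mu+2\mu j/N$ for $0\le j\le N$. The transform of a vector $\bm c\in\mathbb R^{N+1}$ is
    \[
        F_{\bm c}(s)=\sum_{j=0}^N c_je^{-st_j},
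    \]
    and $\bm R_{M,N}=(e^{-s_it_j})_{i,j}$ is the matrix that maps $\bm c$ to $(F_{\bm c}(s_i))_{i=0}^M$.
\end{definition}

\subsection{A spectrum with a small transform}

\begin{proposition}
    \label{prop:test}
    The vector $\bm c^*$ with entries $c^*_j=\binom Nj\bigl(-e^{-\beta\mu/N}\bigr)^{N-j}$ satisfies $c^*_N=1$ and
    \[
        |F_{\bm c^*}(s)|\le\left(\frac{\beta\mu}{N}\right)^N\qquad\text{for }0\le s\le\beta .
    \]
\end{proposition}

\begin{proof}
    Since $e^{-st_j}=(e^{-\mu s/N})^j(e^{\mu s/N})^{N-j}$, the binomial theorem gives
    \[
        F_{\bm c^*}(s)=\left(e^{-\mu s/N}-e^{-\mu(\beta-s)/N}\right)^N .
    \]
    Both exponentials lie in $[e^{-\beta\mu/N},1]$, an interval of length at most $\beta\mu/N$.
\end{proof}

\subsection{Isolating one coefficient by differencing}

We use Stirling's inequality in the form $N!\ge\sqrt{2\pi N}\,(N/e)^N$ for $N\ge1$; see \cite{Robbins}.

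\begin{proposition}
    \label{prop:diff}
    For every positive integer $q$ with $(N+1)q\le M+1$,
    \[
        \smin(\bm R_{M,N})\ge\sqrt{2\pi Nq}\;e^{-\beta\mu}\left(\frac{\beta\mu q}{2eM}\right)^N .
    \]
\end{proposition}

\begin{proof}
    Put $a=q\beta/M$, $\eta=a\mu/N$ and $z_l=e^{-at_l}$. For $0\le l\le N$, let $D_l$ be the operation
    \[
        (D_l\bm y)_i=\frac{y_{i+q}-z_l\,y_i}{1+z_l},
    \]
    which shortens a vector by $q$ entries. By the triangle inequality, $\|D_l\bm y\|_2\le\|\bm y\|_2$. Since $s_{i+q}=s_i+a$, the operation $D_l$ multiplies the sequence $(e^{-s_it_j})_i$ by $(z_j-z_l)/(1+z_l)$. This factor vanishes for $j=l$. In general, $\sinh x\ge x$ and $\cosh x\le e^{x}$ for $x\ge0$, together with $|t_j|,|t_l|\le\mu$, give
    \begin{equation}
        \label{eq:factor}
        \frac{|z_j-z_l|}{1+z_l}
        =\frac{e^{-at_j/2}\sinh(\eta|j-l|)}{\cosh(at_l/2)}
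        \ge e^{-a\mu}\,\eta\,|j-l| .
    \end{equation}

    Fix $\bm c$ and $j$, and apply the $N$ operations $D_l$ with $l\ne j$ to $\bm y=\bm R_{M,N}\bm c$. Only the $j$th exponential survives, so the result has the entries
    \[
        c_j\,e^{-s_it_j}\prod_{l\ne j}\frac{z_j-z_l}{1+z_l},\qquad 0\le i\le M-Nq .
    \]
    There are $M+1-Nq\ge q$ of them. For each one $s_i\le\beta-Na$, and hence $e^{-s_it_j}\ge e^{-\beta\mu+Na\mu}$. The norm has not increased, so \eqref{eq:factor} yields
    \[
        \|\bm y\|_2\ge\sqrt q\;e^{-\beta\mu}\,\eta^N\,j!\,(N-j)!\;|c_j| .
    \]
    Divide by $j!\,(N-j)!$ and sum over $j$ to obtain
    \[
        \frac{2^N}{N!}\,\|\bm y\|_2
        \ge\sqrt q\;e^{-\beta\mu}\,\eta^N\,\|\bm c\|_1
        \ge\sqrt q\;e^{-\beta\mu}\,\eta^N\,\|\bm c\|_2 .
    \]
    Stirling's inequality and $N\eta=\beta\mu q/M$ finish the proof.
\end{proof}

\section{Conditioning of the general problem}
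\label{sec:general}

\subsection{The discretization}

The matrix in \eqref{eq:R} is $\bm R=\bm R_{m,n}$, so Section~\ref{sec:tools} applies directly. Only $\smax(\bm R)$ remains to be estimated. It lies between the norm of the first column and the Frobenius norm.

\subsection{Bounds on the condition number}

\begin{theorem}
    \label{thm:general}
    Let $\beta,\mu>0$, let $m\ge n\ge1$ be integers, and let $q$ and $\bm R$ be given by \eqref{eq:q} and \eqref{eq:R}. Then
    \[
        e^{\beta\mu/2}\left(\frac{n}{\beta\mu}\right)^{n}
        \le\kappa(\bm R)
        \le\frac{1}{\sqrt{2\pi n}}\sqrt{\frac{(m+1)(n+1)}{q}}\;e^{2\beta\mu}\left(\frac{2em}{\beta\mu q}\right)^{n}.
    \]
    In particular, \eqref{eq:old-general} holds.
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:general}.
\end{proof}

Compared with \eqref{eq:old-general}, the lower bound is larger by the factor $\sqrt2\,n^{1/4}e^{\beta\mu/2}$, and the upper bound is smaller by the factor $\sqrt{2\pi n}\,e^{\beta\mu}$.

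\section{Conditioning of the problem with detailed balance}
\label{sec:db}

\subsection{The discretization as a restriction of the general one}

Take $(M,N)=(2m,2n)$ in Definition~\ref{def:grid}, so that $s_{m\pm i}=\beta/2\pm\rho_i$ and $t_{n\pm k}=\pm\tau_k$. Extend $\bm\alpha\in\mathbb R^{n+1}$ to a vector $\bm c\in\mathbb R^{2n+1}$ as \eqref{eq:db} prescribes:
\begin{equation}
    \label{eq:extension}
    c_n=2\alpha_0,\qquad c_{n+k}=\alpha_k,\qquad c_{n-k}=e^{-\beta\tau_k}\alpha_k\qquad(1\le k\le n).
\end{equation}
Then $F_{\bm c}(s)=\sum_{k=0}^n\alpha_k\bigl(e^{-s\tau_k}+e^{-(\beta-s)\tau_k}\bigr)$, and comparison with \eqref{eq:Rdb} shows that
\begin{equation}
    \label{eq:restriction}
    F_{\bm c}(s_{m\pm i})=(\Rdb\bm\alpha)_i\qquad(0\le i\le m).
\end{equation}
Thus $\bm R_{2m,2n}\bm c$ consists of the entries of $\Rdb\bm\alpha$, each listed at most twice. Since also $\|\bm c\|_2\ge\|\bm\alpha\|_2$, we get
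\begin{equation}
    \label{eq:transfer}
    \smin(\Rdb)\ge\frac{1}{\sqrt2}\,\smin(\bm R_{2m,2n}).
\end{equation}

\subsection{Bounds on the condition number}

\begin{theorem}
    \label{thm:db}
    Let $\beta,\mu>0$, let $m\ge n\ge1$ be integers, and let $q$ and $\Rdb$ be given by \eqref{eq:q} and \eqref{eq:Rdb}. Then
    \[
        2\left(\frac{2n}{\beta\mu}\right)^{2n}
        \le\kappa(\Rdb)
        \le\sqrt{\frac{2}{\pi n}}\sqrt{\frac{(m+1)(n+1)}{q}}\;e^{\beta\mu}\left(\frac{4em}{\beta\mu q}\right)^{2n}.
    \]
    In particular, \eqref{eq:old-db} holds.
\end{theorem}

\begin{proof}
    See Appendix~\ref{app:db}.
\end{proof}

The reduction reaches the full strength of \eqref{eq:old-db} because Proposition~\ref{prop:diff} carries the factor $e^{-\beta\mu}$. The corresponding estimate in \cite[Appendix~A]{HCDH} carries $e^{-2\beta\mu}$, which would not suffice.

In \cite{HCDH}, the benefit of detailed balance is supported by comparing upper bounds and by numerical experiments. Inequality \eqref{eq:transfer} also compares the condition numbers themselves, at equal grid spacing.

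\begin{corollary}
    \label{cor:compare}
    For $\beta,\mu>0$ and integers $m\ge n\ge1$,
    \[
        \kappa(\Rdb)\le\sqrt{8(n+1)}\;e^{-\beta\mu/2}\,\kappa(\bm R_{2m,2n}).
    \]
\end{corollary}

\begin{proof}
    The estimates \eqref{eq:smax} and \eqref{eq:smaxdb} below give $\smax(\Rdb)\le2\sqrt{n+1}\,e^{-\beta\mu/2}\smax(\bm R_{2m,2n})$. Divide by \eqref{eq:transfer}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On equidistant grids, the four bounds of \cite{HCDH} follow from one test function, one differencing estimate and one restriction to a subspace. The restriction also shows what detailed balance does. It lowers $\smin$ by a factor of at most $\sqrt2$, while it replaces matrix entries as large as $e^{\beta\mu}$ by entries of size at most $2$. By Corollary~\ref{cor:compare}, it strictly improves the conditioning at equal grid spacing whenever $e^{\beta\mu}>8(n+1)$. As in \cite{HCDH}, a gap that is exponential in $n$ remains between the lower and the upper bounds.

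\appendix

\section{Proof: Bounds for the general problem}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
    The first column of $\bm R$ is $(e^{\mu s_i})_i$, and the nodes $s_i$ have mean $\beta/2$. By the inequality of arithmetic and geometric means, this column has squared norm at least $(m+1)e^{\beta\mu}$. Every entry of $\bm R$ lies in $(0,e^{\beta\mu}]$. Hence
    \begin{equation}
        \label{eq:smax}
        \sqrt{m+1}\;e^{\beta\mu/2}\le\smax(\bm R)\le\sqrt{(m+1)(n+1)}\;e^{\beta\mu}.
    \end{equation}

    \emph{Lower bound.} The vector of Proposition~\ref{prop:test} with $N=n$ has $\|\bm c^*\|_2\ge1$. Therefore $\smin(\bm R)\le\sqrt{m+1}\,(\beta\mu/n)^n$. Combine this with the left half of \eqref{eq:smax}.

    \emph{Upper bound.} We have $(n+1)q\le m+1$ by \eqref{eq:q}. Combine Proposition~\ref{prop:diff} for $(M,N)=(m,n)$ with the right half of \eqref{eq:smax}.
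\end{proof}

\section{Proof: Bounds for the problem with detailed balance}
\label{app:db}

\begin{proof}[Proof of Theorem~\ref{thm:db}]
    The entries $e^{-(\beta/2-\rho_i)\tau_j}+e^{-(\beta/2+\rho_i)\tau_j}$ of $\Rdb$ lie in $(0,2]$, and those of the first column equal $2$. Hence
    \begin{equation}
        \label{eq:smaxdb}
        2\sqrt{m+1}\le\smax(\Rdb)\le2\sqrt{(m+1)(n+1)} .
    \end{equation}

    \emph{Lower bound.} For $N=2n$, the vector of Proposition~\ref{prop:test} satisfies
    \[
        c^*_{n-k}=\bigl(-e^{-\beta\mu/(2n)}\bigr)^{2k}c^*_{n+k}=e^{-\beta\tau_k}c^*_{n+k}\qquad(1\le k\le n).
    \]
    It is therefore the extension \eqref{eq:extension} of a vector $\bm\alpha$ with $\alpha_n=c^*_{2n}=1$. By \eqref{eq:restriction} and Proposition~\ref{prop:test},
    \[
        \smin(\Rdb)\le\|\Rdb\bm\alpha\|_2\le\sqrt{m+1}\left(\frac{\beta\mu}{2n}\right)^{2n}.
    \]
    Combine this with the left half of \eqref{eq:smaxdb}.

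    \emph{Upper bound.} Since $(2n+1)q\le2(m+1)-q\le2m+1$, Proposition~\ref{prop:diff} applies to $(M,N)=(2m,2n)$ with the same $q$. Together with \eqref{eq:transfer}, it gives
    \[
        \smin(\Rdb)\ge\sqrt{2\pi nq}\;e^{-\beta\mu}\left(\frac{\beta\mu q}{4em}\right)^{2n}.
    \]
    Combine this with the right half of \eqref{eq:smaxdb}.
\end{proof}

\end{document}
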